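\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand\name[1]{\textup{\texttt{#1}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Balance Replaces Bonferroni:\\ Top-Two Sampling That Is Optimal Uniformly in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-two algorithms with information-directed selection identify the best of $K$ Gaussian arms with the optimal sample complexity $T^*\log(1/\delta)$, provided that $K$ is fixed while the error probability $\delta$ tends to zero. We ask whether this optimality can hold uniformly in $K$. For top-two Thompson sampling it cannot: with any selection and stopping rules, it needs order $K\log K$ samples on instances where order $K$ suffices. We then give a top-two algorithm for which it does. The key is a concentration inequality, valid under every allocation rule, in which the Bonferroni factor $K$ is replaced by an observable multiplicity. The stationarity condition of the optimal allocation says exactly that the best arm has multiplicity two. This yields a stopping rule whose threshold is the ordinary normal quantile and whose bias correction involves neither $K$ nor $\delta$. For every $K$, every $\delta\le1/2$ and every instance with gaps $\Delta_j$, our algorithm uses at most $(1+\varepsilon)T^*\log(1/\delta)+C_\varepsilon\bigl(K+\sum_j\Delta_j^{-2}\log\log(e^e+1/\Delta_j)\bigr)$ samples in expectation, where $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends on $\varepsilon$ alone. The same allocation rule attains the optimal posterior convergence rate and is sample-optimal for large-scale fixed-budget selection.
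\end{abstract}

\section{Introduction}

Adaptive experiments are often run to pick one winner from many candidates. The problem is called ranking and selection (R\&S) in the simulation literature and best-arm identification (BAI) in machine learning. A decision-maker samples $K$ arms sequentially and must name the arm with the largest mean, with error probability at most $\delta$ and with as few samples as possible.

Two theories describe the cost of this task. The first fixes the instance and lets $\delta\to0$. It gives the exact answer $T^*\log(1/\delta)$, where $T^*$ comes from a maximin allocation problem \citep{GK16}. Top-two algorithms \citep{Russo20} are among its simplest procedures, and \citet{QY} proved that top-two Thompson sampling (\name{TTTS}) attains $T^*$ when combined with their information-directed selection (\name{IDS}). The second theory allows any $K$ and $\delta$, and gives up the constant. It shows that the cost need only grow linearly in $K$ \citep{EMM06,KKS13,JMNB14}, a property called sample optimality in large-scale R\&S \citep{ZH22,LFH25}. This paper shows that one top-two algorithm can meet both standards.

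\subsection{Motivations}

\paragraph{Optimality with many alternatives.}
\citet[Section~5.4]{QY} run their algorithms with up to $10^5$ arms at $\delta=0.05$, far outside the regime of their theorems. The cost per arm of \name{TTTS-IDS} rises from $758$ at $K=10^2$ to $1154$ at $K=10^5$. In fixed-budget experiments, their variants with an empirical-best leader appear to be sample-optimal, and they leave a proof open. There is reason to doubt that the two goals are compatible. Procedures such as lil'UCB \citep{JMNB14} obtain linear scaling by giving the winner a constant share of all samples, whereas the optimal allocation may give it a share of order $K^{-1/2}$.

\paragraph{Stopping without a union bound.}
Valid thresholds for Chernoff's stopping rule grow with $K$ \citep{GK16,KK21}. In their large-scale experiments, \citet{QY} use a heuristic threshold that does not depend on $K$, and they ask for less conservative stopping rules. For fixed samples, the winner can be verified without a multiplicity correction \citep{GM87,HF19}. Sequentially, this has been achieved for particular sampling schemes \citep{JMNB14,WWC24}, while LUCB++ \citep{SJR17} confines the $\log K$ penalty to the leader. We seek a rule that is valid for every allocation and pays no such penalty at the optimal one.

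\paragraph{Finite-sample guarantees with the exact constant.}
Non-asymptotic bounds are known for several asymptotically optimal algorithms \citep{DKM19,BGK22} and for top-two algorithms with a fixed coin bias \citep{JD23,ND26}. To our knowledge, none has both the leading constant $T^*$ and a remainder that is linear in $K$. The recent resolution of the gap-entropy conjecture \citep{AKL26} determines the complexity at every $K$ and $\delta<0.1$, but only up to an absolute factor. Explore-then-verify schemes \citep{Karnin16} separate the cost of search from that of confidence, again up to a constant factor.

\subsection{Contributions and Organization}

\begin{enumerate}
\item \textit{We show that top-two Thompson sampling does not scale optimally.} In the slippage configuration it needs order $K\log K$ samples, whatever selection, stopping and decision rules accompany it (Theorem~\ref{thm:ttts}).

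\item \textit{We replace the Bonferroni factor by a multiplicity computed from the allocation.} Theorem~\ref{thm:conc} holds for every allocation rule and gives a stopping rule for every pure-exploration query with Gaussian arms. In BAI, the optimal allocation gives the best arm multiplicity two for every $K$.

\item \textit{We prove that a top-two algorithm with \name{IDS} is optimal uniformly in $K$.} Our main result, Theorem~\ref{thm:main}, is a finite-sample bound with leading constant exactly $T^*$ and an absolute constant in the remainder. Ties among suboptimal arms are allowed.

\item \textit{We obtain guarantees under the other performance criteria.} The allocation rule does not depend on $\delta$ or on a budget. It converges to the optimal allocation. With gaps bounded below and budget $cK$, its error probability tends to zero as $c\to\infty$, uniformly in $K$ (Corollary~\ref{cor:other}).
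\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:example} formulates the problem and examines existing algorithms. Section~\ref{sec:stop} develops the stopping rule. Section~\ref{sec:alg} presents the algorithm and its guarantees. Proofs are collected in the appendix.

\section{An Illustrative Example: The Slippage Configuration}\label{sec:example}

\subsection{Problem Formulation}

Arm $i\in[K]$ yields independent $N(\theta_i,1)$ rewards. Every allocation rule in this paper first samples each arm once. After $t\ge K$ samples, $N_{t,i}$ and $\theta_{t,i}$ denote the count and sample mean of arm $i$, and $\bm p_t=(N_{t,i}/t)_i$. \emph{Round $t$} takes the next sample.

We assume a unique best arm. For the analysis we label it $1$, label a second-best arm $2$, and write $\Delta_j=\theta_1-\theta_j$ and $H=\sum_{j\ne1}\Delta_j^{-2}$. A policy is \emph{$\delta$-correct} if, on every such instance, it stops and returns the best arm with probability at least $1-\delta$. We take $\delta\le1/2$ and set $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. Note that $0\le z_\delta\le\sqrt{2\log(1/\delta)}$. The letter $C$ denotes absolute constants that may change from line to line.

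By \citet[Theorem~1]{GK16}, the stopping time of every $\delta$-correct policy satisfies
\begin{equation}\label{eq:lower}
\E[\tau_\delta]\ge T^*\log\frac1{2.4\delta},
\qquad\text{where}\qquad
\frac1{T^*}=\max_{\bm p}\min_{j\ne1}\frac{\Delta_j^2}{2(1/p_1+1/p_j)}
\end{equation}
and $\bm p$ ranges over probability vectors. The maximizer $\bm p^*$ is unique and positive. It satisfies the information balance and stationarity conditions \citep[Theorem~1 and Remark~1]{QY}. In terms of $\bm w=T^*\bm p^*/2$, these read
\begin{equation}\label{eq:kkt}
\frac1{w_1}+\frac1{w_j}=\Delta_j^2\quad(j\ne1),
\qquad\qquad
w_1^2=\sum_{j\ne1}w_j^2 .
\end{equation}
In particular $w_j\le w_1$, $\Delta_j^{-2}\le w_j\le2\Delta_j^{-2}$, and $2H\le T^*\le8H$.

Universal efficiency in the sense of \citet{QY} means matching \eqref{eq:lower} as $\delta\to0$ on each fixed instance. We ask for more.

\begin{definition}[Uniform efficiency]\label{def:uniform}
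Let $\Theta(a,A)$ be the set of instances, with any number of arms, whose gaps all lie in $[a,A]$. A family of $\delta$-correct policies is uniformly efficient if, for all $0<a\le A<\infty$,
\[
\limsup_{\delta\to0}\ \sup_{\bm\theta\in\Theta(a,A)}\frac{\E_{\bm\theta}[\tau_\delta]}{T^*(\bm\theta)\log(1/\delta)}\le1 .
\]
\end{definition}

\subsection{Top-Two Thompson Sampling Is Not Uniformly Efficient}

A top-two algorithm nominates a leader $B$ and a challenger $J$, and a selection rule samples one of them. \name{IDS} samples $B$ with probability $N_{t,J}/(N_{t,B}+N_{t,J})$. In \name{TTTS}, the leader is the best arm of a draw from the posterior $\bigotimes_iN(\theta_{t,i},1/N_{t,i})$. The challenger is the best arm of a second draw, conditioned on that arm being different from the leader.

In the slippage configuration, one arm has mean $\Delta$ and the others have mean $0$. Here $T^*=2(1+\sqrt{K-1})^2/\Delta^2$ is of order $K$. Let $\Prob_i$ be the law of the experiment when the best arm is in position $i$.

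\begin{theorem}\label{thm:ttts}
Fix $\Delta>0$ and let $T_K=\lfloor K\log K/(10\Delta^2)\rfloor$. Run \name{TTTS} with any selection rule, any stopping time $\tau$ and any decision $\widehat I$. Then
\[
\frac1K\sum_{i=1}^K\Prob_i(\tau\le T_K,\ \widehat I=i)\longrightarrow0\qquad\text{as }K\to\infty .
\]
Hence, for every $\delta$-correct version of \name{TTTS}, the supremum in Definition~\ref{def:uniform} is infinite.
\end{theorem}

The cause is the independence of the $K$ posterior draws. Their maximum acts like an exploration bonus of size $\sqrt{2\log K/N_{t,i}}$, so a well-sampled best arm is almost never nominated.

\subsection{Information-Directed Selection Is Not the Obstacle}

The next observation confirms the sample optimality seen by \citet{QY} for empirical-best leaders, on average over budgets.

\begin{proposition}\label{prop:eb}
For each $\Delta>0$ there are constants $\pi_\Delta>0$ and $c_\Delta<\infty$ with the following property. Suppose all gaps are at least $\Delta$. Let the leader $B_t$ be the empirical best arm, choose the challenger by any rule, and select by \name{IDS}. Then, for all $T>K$,
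\[
\frac1{T-K}\sum_{t=K}^{T-1}\Prob(B_t=1)\ge\pi_\Delta-\frac{c_\Delta K}{T-K}.
\]
\end{proposition}

This bound does not approach one, and it gives no way to stop. Uniform efficiency requires both a new stopping rule and a new leader.

\section{Bonferroni-Free Stopping for General Pure-Exploration Problems}\label{sec:stop}

\subsection{The Multiplicity of an Arm}

An adaptive experiment can bias the sample mean of its winner only by selecting it from among arms that were actually sampled. An arm with far fewer samples than the winner competed with it only briefly. This suggests the following count.

\begin{definition}[Multiplicity]
The multiplicity of arm $i$ at time $t$ is
\[
m_{t,i}=\sum_{j\in[K]}\min\Bigl\{1,\frac{N_{t,j}}{N_{t,i}}\Bigr\}^2\in[1,K].
\]
For $S\subseteq[K]$, let $m^S_{t,i}=\min\{m_{t,i},|S|\}$ if $i\in S$, and $m^S_{t,i}=m_{t,i}$ otherwise.
\end{definition}

Related counts of effective arms appear in the confidence levels of \citet{Lattimore18} for regret minimization. Define the bias correction
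\[
\beta(n,m)=7\sqrt{\frac{\log\bigl(600\,m\log_2(2n)\bigr)}{n}} .
\]

\begin{theorem}\label{thm:conc}
Fix any $K\ge1$, any $\bm\theta\in\mathbb R^K$, any allocation rule and any deterministic set $S\subseteq[K]$. Let
\[
W^S=\sup_{t\ge K}\Bigl[\sum_{i\in[K]}N_{t,i}\bigl(|\theta_{t,i}-\theta_i|-\beta(N_{t,i},m^S_{t,i})\bigr)_+^2\Bigr]^{1/2}.
\]
Then $\Prob(W^S>z)\le1-\Phi(z)$ for every $z\ge0$.
\end{theorem}

The proof indexes the noise by the order in which arms reach each sample size, rather than by their labels. Gaussian isoperimetry then converts a bound that holds with probability $1/2$ into the normal tail.

\begin{remark}[The dependence on $m$]
The order $\sqrt{\log m}$ cannot be improved. At time $K$ every arm has multiplicity $K$, and the largest error is $(1+o(1))\sqrt{2\log K}$. If the means are nearly equal, an allocation rule can freeze the luckiest arm and sample all others many times. As $K$ grows, this defeats any fixed threshold for the uncorrected Chernoff statistic.
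\end{remark}

\subsection{Stopping Rules}

Theorem~\ref{thm:conc} applies to any query with a unique answer. Fix a map $\bm\vartheta\mapsto S(\bm\vartheta)$ in advance, and stop with an answer once every $\bm\vartheta$ with a different answer satisfies
\[
\sum_{i}N_{t,i}\bigl(|\theta_{t,i}-\vartheta_i|-\beta(N_{t,i},m^{S(\bm\vartheta)}_{t,i})\bigr)_+^2>z_\delta^2 .
\]
A wrong answer forces $W^{S(\bm\theta)}>z_\delta$, so it has probability at most $\delta$.

For BAI we take $S=\{1\}$. A wrong decision must reject arm $1$, and $m^S_{t,1}=1$. Thus only the multiplicity of the declared winner matters. By the stationarity condition in \eqref{eq:kkt}, the multiplicity of the best arm under $\bm p^*$ is
\[
1+\sum_{j\ne1}(p_j^*/p_1^*)^2=2 .
\]
The condition that makes an allocation optimal therefore also removes its Bonferroni factor.

Allowing some slack, call arm $i$ \emph{heavy} at time $t$ if $\sum_{j\in[K]}N_{t,j}^2\le3N_{t,i}^2$. Put $b(n)=\beta(n,3)$ and
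\[
Z_{t,ij}=\frac{\theta_{t,i}-b(N_{t,i})-\theta_{t,j}-b(N_{t,j})}{\sqrt{1/N_{t,i}+1/N_{t,j}}} .
\]
Our stopping time is $\tau_\delta=\tau(z_\delta)$, where
\begin{equation}\label{eq:stop}
\tau(z)=\inf\Bigl\{t\ge K:\ \text{some heavy arm $i$ has }\min_{j\ne i}Z_{t,ij}>z\Bigr\},
\end{equation}
and the decision is that arm. Write $W^*=W^{\{1\}}$, defined for the allocation rule run forever.

\begin{corollary}\label{cor:valid}
Under any allocation rule, $Z_{t,i1}\le W^*$ whenever $i\ne1$ is heavy at time $t$. Hence $\tau_\delta$ stops with a wrong arm with probability at most $\delta$.
\end{corollary}

\begin{proof}
A heavy arm has multiplicity at most $3$. Let $a_i$ and $a_1$ be the square roots of the summands for arms $i$ and $1$ in the definition of $W^*$. Since $\theta_i<\theta_1$, the numerator of $Z_{t,i1}$ is at most $a_i/\sqrt{N_{t,i}}+a_1/\sqrt{N_{t,1}}$. The Cauchy--Schwarz inequality gives $Z_{t,i1}\le(a_i^2+a_1^2)^{1/2}\le W^*$.
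\end{proof}

\section{A Uniformly Efficient Top-Two Algorithm}\label{sec:alg}

\subsection{Algorithm Design}

We follow the estimate--detect--select template of \citet{QY} and keep their selection rule. The estimation step uses \emph{shared optimism} (\name{SO}): one random number perturbs all arms. The detection step is their \name{KKT} rule, applied to the corrected statistics. A leader that is not heavy is sampled directly.

\begin{algorithm}[htbp]
\caption{\name{SO-KKT-IDS}, round $t\ge K$}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\xi_t\sim\mathrm{Exp}(1)$ and set $U_{t,i}=\theta_{t,i}+b(N_{t,i})+\xi_t/\sqrt{N_{t,i}}$ for all $i$.
\State Choose the leader $B_t\in\argmax_iU_{t,i}$.
\If{$B_t$ is not heavy}
\State Sample $B_t$.
\Else
\State Choose the challenger $J_t\in\argmin_{j\ne B_t}Z_{t,B_tj}$.
\State Sample $B_t$ with probability $N_{t,J_t}/(N_{t,B_t}+N_{t,J_t})$, and $J_t$ otherwise.
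\EndIf
\end{algorithmic}
\end{algorithm}

The rule does not use $\delta$, and each round takes $O(K)$ operations. Its ingredients have precedents. Optimistic leaders are due to \citet{JD23}, iterated-logarithm bonuses to \citet{JMNB14}, and a shared random bonus to \citet{VMDK20}. Sampling the leader to restore the sum-of-squares balance appears in \citet{CR23} and \citet{BJA24}. Here that step only enforces balance up to a constant factor. The exact balance comes from \name{IDS}.

\subsection{Uniform Efficiency}

For $z\ge0$, define
\[
\ell_j(z)=\log\log\Bigl(e^e+\frac{1+z}{\Delta_j}\Bigr),
\qquad
\Lambda(z)=K+\sum_{j\ne1}\frac{\ell_j(z)}{\Delta_j^2}.
\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} with the stopping rule \eqref{eq:stop} is $\delta$-correct. There is an absolute constant $C$ such that, for every $K\ge2$, every $\bm\theta$ with a unique best arm, and every $\delta\in(0,1/2]$,
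\[
\E_{\bm\theta}[\tau_\delta]\le\frac{z_\delta^2}{2}\,T^*+Cz_\delta\sqrt{H\Lambda(z_\delta)}+C\Lambda(z_\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:uniform}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending on nothing else, such that
\[
\E_{\bm\theta}[\tau_\delta]\le(1+\varepsilon)\,T^*\log(1/\delta)+C_\varepsilon\Lambda(0).
\]
In particular, the policy is uniformly efficient.
\end{corollary}

The proof has three steps. First, shared optimism limits the number of rounds with a wrong leader. Second, \name{IDS} keeps $N_{t,1}$ close to the Euclidean norm of the other counts. This step quantifies the empirical overall balance of \citet{QY}. Third, a shortfall of $D$ samples at the best arm costs arm $j$ only $O\bigl((w_j/w_1)^2D\bigr)$ extra samples. By stationarity these costs sum to $O(D)$, so the error does not grow with $K$.

\begin{remark}[The remainder]
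The term $\Lambda(0)$ has the order of the bounds of \citet{KKS13} and \citet{JMNB14} at constant confidence. Its iterated logarithm cannot be dropped even for two arms \citep{Farrell64,JMNB14}. On some instances the gap-entropy bound of \citet{AKL26} is of smaller order than $\Lambda(0)$. That bound does not have the constant $T^*$, so neither result implies the other.
\end{remark}

\subsection{Optimality in Alternative Performance Criteria}

Given a budget $T$, consider all pairs $(t,i)$ with $t\le T$ and $i$ heavy at time $t$. Let $\widehat I_T$ be the arm of a pair that maximizes $\min_{j\ne i}Z_{t,ij}$, or any arm if there is no such pair.

\begin{corollary}\label{cor:other}
Run Algorithm~\ref{alg:main} without stopping, on any instance with a unique best arm.
\begin{enumerate}
\item For every $T\ge2\Lambda(0)$, we have $\Prob(\widehat I_T\ne1)\le C\,\frac{\Lambda(0)}{T}\log\frac{T}{\Lambda(0)}$.
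\item Almost surely, $\bm p_t\to\bm p^*$.
\end{enumerate}
\end{corollary}

If the gaps are bounded below and $T=cK$, the first bound is $O(c^{-1}\log c)$ uniformly in $K$. By \citet[Theorem~1]{QY}, the second statement implies that the posterior probability of a wrong selection decays at the optimal exponential rate.

\section{Conclusion}

The exact high-confidence constant and linear scaling in the number of arms can be attained by one top-two algorithm. The stationarity condition is used twice: it bounds the multiplicity of the winner, and it keeps allocation errors from adding up across arms. Independent posterior draws, in contrast, cost a factor of order $\log K$.

Our numerical constants are conservative. We make no claim about empirical performance, and our results do not validate the uncorrected heuristic threshold of \citet{QY}. Natural next steps are to sharpen $\beta$, to replace $\Lambda(0)$ by the gap-entropy bound, and to extend Theorem~\ref{thm:main} to best-$k$ identification, where Theorem~\ref{thm:conc} already applies.

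\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:conc}}

We use the Gaussian isoperimetric inequality \citep{Borell75} in the following form. If $\omega$ is a standard Gaussian vector and $\mathcal G$ is a closed set with $\Prob(\omega\in\mathcal G)\ge1/2$, then $\Prob(\mathrm{dist}(\omega,\mathcal G)>z)\le1-\Phi(z)$ for all $z\ge0$. It suffices to bound the supremum over $t\le T$ for a finite horizon $T$, and then let $T\to\infty$.

\paragraph{Indexing the noise by order of arrival.}
For $k\ge0$, \emph{block $k$} of an arm consists of its samples numbered $2^k,\dots,2^{k+1}-1$. Divide the arms into the two groups $S$ and $[K]\setminus S$. For each group, each $k\le\log_2T$ and each $r\in[K]$, prepare a tape $(k,r)$ of $2^k$ independent standard normal variables. Let $\omega$ be the vector of all these variables.

The $r$th arm of a group to start block $k$ reads the noise for that block, in order, from the group's tape $(k,r)$. Every sample then uses an unread coordinate of $\omega$, whose position is determined by the past and by the arm chosen. So this construction gives the experiment its correct law.

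\paragraph{A set of probability one half.}
Let $\mathcal G$ be the closed set on which every partial sum of every tape $(k,r)$ has absolute value at most
\[
2^{k/2}\cdot2\sqrt{\log(5(k+1)r)} .
\]
By the Gaussian maximal inequality, a given tape violates this with probability at most $2(5(k+1)r)^{-2}$. Summing over $k$, $r$ and the two groups gives $\Prob(\omega\notin\mathcal G)\le\frac4{25}(\pi^2/6)^2<\frac12$. Hence, with probability at least $\Phi(z)$, we can write $\omega=g+h$ with $g\in\mathcal G$ and $\|h\|_2\le z$.

\paragraph{Summing over blocks.}
Consider the run driven by such an $\omega$. Fix $t$ and $i$, and write $n=N_{t,i}$, $m=m^S_{t,i}$ and $\kappa=\lfloor\log_2n\rfloor$. Let $(k,r_k)$, for $k\le\kappa$, be the tapes read by arm $i$.

At least $r_k$ arms have $2^k$ or more samples, and each contributes at least $4^k/n^2$ to $m_{t,i}$. If $i\in S$, we also have $r_k\le|S|$. In either case,
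\[
r_k\le m\,4^{\kappa-k+1}.
\]
The sum of $g$ over the coordinates read by arm $i$ therefore has absolute value at most
\[
2\sqrt n\sum_{l\ge0}2^{-l/2}\sqrt{\log(20(\kappa+1)m)+l\log4}
\ \le\ 2(2+\sqrt2)\sqrt{n\log\bigl(20\cdot4^{1+\sqrt2}(\kappa+1)m\bigr)}.
\]
This is Jensen's inequality: the weights $2^{-l/2}$ sum to $2+\sqrt2$, and after normalization they have mean $1+\sqrt2$. The right side is at most $n\beta(n,m)$, because $2(2+\sqrt2)<7$, $20\cdot4^{1+\sqrt2}<600$ and $\kappa+1\le\log_2(2n)$.

Let $h^{(i)}$ be the restriction of $h$ to the same $n$ coordinates. Its sum has absolute value at most $\sqrt n\,\|h^{(i)}\|_2$. Thus
\[
n\bigl(|\theta_{t,i}-\theta_i|-\beta(n,m)\bigr)_+^2\le\|h^{(i)}\|_2^2 .
\]
Different arms read disjoint coordinates, so the sum over $i$ is at most $z^2$, for all $t\le T$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminary}\label{app:prelim}

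From now on, each arm has its own infinite reward sequence, independent of the algorithm's randomness. We run Algorithm~\ref{alg:main} forever and omit the time index when it is clear.

Put $f(n)=\sqrt n\,b(n)$. On $n\ge1$, the function $f$ is increasing and $b$ is decreasing. Let $\bar\theta_j(n)$ be the mean of the first $n$ rewards of arm $j$, and let $W_j$ be the smallest nonnegative number such that
\begin{equation}\label{eq:W}
|\bar\theta_j(n)-\theta_j|\le\frac{f(n)+W_j}{\sqrt n}\qquad\text{for all }n\ge1 .
\end{equation}
Theorem~\ref{thm:conc} with a single arm gives $\Prob(W_j>x)\le1-\Phi(x)$ for $x\ge0$. The variable $W^*$ satisfies the same tail bound.

For $j\ne1$, let $y_j=\Delta_j(1/N_1+1/N_j)^{-1/2}$ and $n=\min\{N_1,N_j\}$. By \eqref{eq:W} and the monotonicity of $b$,
\begin{equation}\label{eq:Z}
\Delta_j\sqrt{n/2}\le y_j\le\Delta_j\sqrt n,
\qquad
y_j-4f(n)-W_1-W_j\le Z_{1j}\le y_j+W_1+W_j .
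\end{equation}

\begin{lemma}\label{lem:invert}
Let $y,z\ge0$ and $n\ge1$ satisfy $\Delta_j\sqrt n\le8(f(n)+y+z)$. Then $f(n)\le C(\sqrt{\ell_j(z)}+y)$. If $z=0$, then also $n\le C\Delta_j^{-2}(\ell_j(0)+y^2)$.
\end{lemma}

\begin{proof}
Since $f(n)\le Cn^{1/4}$, the hypothesis gives $n^{1/4}\le C(1+y)(1+z)/\Delta_j$. Hence $\log_2(2n)\le C(1+y)e^{\ell_j(z)}$. As $\ell_j(z)\ge1$, it follows that $f(n)^2\le C(\ell_j(z)+y^2)$. Substituting this into the hypothesis proves the second claim.
\end{proof}

\subsection{Rounds with a Wrong Leader}

Let $F_t$ be the number of rounds $u<t$ with $B_u\ne1$.

\begin{lemma}\label{lem:false}
For every bounded stopping time $\sigma\ge K$ and every $x\ge0$,
\[
\E[F_\sigma]\le C\bigl(\Lambda(0)+x^2H\bigr)+e^{-x}\E[\sigma].
\]
Moreover, $F_t/t\to0$ almost surely.
\end{lemma}

\begin{proof}
In each round define an arm $A$ as follows. If the leader $B$ is heavy and $N_J<N_B$, let $A=J$. Otherwise let $A=B$. Call the round \emph{productive} if $A$ is sampled. Given all reward sequences, the past and $\xi_t$, this has probability at least $1/2$.

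Call a round \emph{early} if $N_1<4W_1^2/\Delta_2^2$. For a large absolute constant $C$, set
\[
n_j(x)=C\Delta_j^{-2}\bigl(\ell_j(0)+x^2+W_j^2+W_1^2+W_2^2+(W^*)^2\bigr)\quad(j\ne1),
\qquad n_1(x)=\max_{j\ne1}n_j(x).
\]
We claim that $N_A\le n_A(x)$ whenever $\xi_t\le x$ and one of the following holds:
\[
\text{(a) } B\ne1\text{ and }U_1\ge\theta_1-\Delta_2/2;
\qquad
\text{(b) } B=1\text{ and the round is early}.
\]

In case (a), we have $U_B\ge\theta_1-\Delta_2/2$. By \eqref{eq:W}, this gives $\Delta_B\sqrt{N_B}/2\le2f(N_B)+W_B+x$. So $N_B\le n_B(x)$ by Lemma~\ref{lem:invert}. This proves the claim if $A=B$, and also if $A=1$, since then $N_1<N_B$.

It remains to treat $A=J\ne1$. Then $B$ is heavy, $n=N_J<N_B$, and
\[
\theta_{t,B}-b(N_B)\ge\theta_1-\frac{\Delta_J}2-\frac{2f(n)+x}{\sqrt n},
\qquad
\theta_{t,J}+b(n)\le\theta_J+\frac{2f(n)+W_J}{\sqrt n}.
\]
By Corollary~\ref{cor:valid}, $Z_{BJ}\le Z_{B1}\le W^*$. Therefore $\Delta_J\sqrt n/2\le4f(n)+x+W_J+\sqrt2\,W^*$, and Lemma~\ref{lem:invert} applies.

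In case (b), if $A=1$ then $N_1<4W_1^2/\Delta_2^2\le n_2(x)\le n_1(x)$. If $A=J$, then \eqref{eq:Z} gives
\[
Z_{1J}\le Z_{12}\le\Delta_2\sqrt{N_1}+W_1+W_2\le3W_1+W_2 .
\]
Using \eqref{eq:Z} again, $\Delta_J\sqrt{N_J/2}\le4f(N_J)+4W_1+W_2+W_J$. Lemma~\ref{lem:invert} completes the proof of the claim.

A productive round increases $N_A$ by one. So, on every path and for every $x$, at most $R(x)=\sum_in_i(x)\le2\sum_{j\ne1}n_j(x)$ productive rounds satisfy the hypotheses of the claim. Note also that $U_1\ge\theta_1+(\xi_t-W_1)/\sqrt{N_1}$. We now count three kinds of rounds, which together include all rounds with a wrong leader.

\begin{enumerate}
\item \emph{Early rounds.} If $\xi_t\in[W_1,W_1+1]$, an early round satisfies (a) or (b) with $x=W_1+1$. Given the reward sequences and the past, a round has such a $\xi_t$ and is productive with probability at least $e^{-W_1}/4$. The expected number of early rounds is thus at most $4\E[e^{W_1}R(W_1+1)]$. By the Gaussian tail bounds and the Cauchy--Schwarz inequality, this is at most $C\Lambda(0)$.

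\item \emph{Rounds that are not early, with $B\ne1$ and $\xi_t\le x$.} These satisfy (a). Their expected number is at most $2\E[R(x)]\le C(\Lambda(0)+x^2H)$.

\item \emph{Rounds with $\xi_t>x$.} Their expected number before $\sigma$ is at most $e^{-x}\E[\sigma]$.
\end{enumerate}
Adding these bounds proves the inequality. Over the infinite run, the first two counts are almost surely finite. Hence $\limsup_tF_t/t\le e^{-x}$ almost surely, for every $x$.
\end{proof}

\subsection{Empirical Overall Balance}

Let $\rho_t=(\sum_{j\ne1}N_{t,j}^2)^{1/2}$. Call a round \emph{regular} if arm $1$ is the leader and is heavy. In a regular round, $N_J\le\rho\le\sqrt2N_1$.

\begin{lemma}\label{lem:balance}
There is a nondecreasing process $D_t\ge F_t$ such that $|N_{t,1}-\rho_t|\le D_t$ for all $t\ge K$. It satisfies $D_t/t\to0$ almost surely and, for every bounded stopping time $\sigma\ge K$,
\[
\E[D_\sigma]\le C\bigl(\E[F_\sigma]+\sqrt K+\sqrt{\E[\sigma]}\bigr).
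\]
\end{lemma}

\begin{proof}
Let $V_t=\binom{N_{t,1}}2-\sum_{j\ne1}\binom{N_{t,j}}2$ and $s_t=N_{t,1}+\rho_t$. Then $V_K=0$ and $s_t$ is increasing. Sampling arm $1$ adds $N_1$ to $V$, and sampling arm $j\ne1$ subtracts $N_j$. So $|V_{t+1}-V_t|\le s_t$. In a regular round, the \name{IDS} probabilities give this increment mean
\[
N_1\frac{N_J}{N_1+N_J}-N_J\frac{N_1}{N_1+N_J}=0 .
\]
Therefore
\[
M_t=\sum_{u<t,\ u\text{ regular}}\frac{V_{u+1}-V_u}{s_u}
\]
is a martingale with increments bounded by one. Put $M_t^*=\max_{u\le t}|M_u|$. Doob's inequality gives $\E[M^*_\sigma]\le2\sqrt{\E[\sigma]}$, and the martingale strong law gives $M_t^*/t\to0$.

By summation by parts, the regular rounds contribute at most $2s_tM_t^*$ to $V_t$ in absolute value. Rounds with a wrong leader contribute at most $s_tF_t$ in absolute value. In each of the remaining $Q_t$ rounds before $t$, arm $1$ leads and is not heavy, and the contribution lies in $[0,s_t]$. Also,
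\[
(N_{t,1}-\rho_t)s_t=2V_t+N_{t,1}-\sum_{j\ne1}N_{t,j},
\qquad
\Bigl|N_{t,1}-\sum_{j\ne1}N_{t,j}\Bigr|\le t\le\sqrt K\,s_t .
\]
With $D_t'=4M_t^*+2F_t+\sqrt K$, we obtain
\[
-D'_t\le N_{t,1}-\rho_t\le D'_t+2Q_t .
\]
In a round $u$ counted by $Q_t$ we have $\rho_u>\sqrt2N_{u,1}$. The lower bound at time $u$ then gives $N_{u,1}<D'_t/(\sqrt2-1)$. Each such round increases $N_1$, so $Q_t\le2.5D_t'$. Taking $D_t=6D'_t$ and using Lemma~\ref{lem:false} completes the proof.
\end{proof}

\subsection{No Arm Is Oversampled}

For $j\ne1$, let $r_j=w_j/w_1\le1$. By \eqref{eq:kkt}, $\sum_{j\ne1}r_j^2=1$. Define
\[
\overline W=W_1+\sum_{j\ne1}r_j^2W_j,
\qquad
e_j=e_j(z)=C_0\Bigl(\sqrt{\ell_j(z)}+\overline W+W_j\Bigr),
\]
where $C_0\ge8$ is a large absolute constant. Note that $\E[e_j^2]\le C\ell_j(z)$.

\begin{lemma}\label{lem:over}
On every path, for every $z\ge0$ and every regular round $t<\tau(z)$, the challenger $J$ satisfies
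\[
N_{t,J}\le z^2w_J+C(ze_J+e_J^2)w_J+Cr_J^2D_t .
\]
\end{lemma}

\begin{proof}
Let $g=\max\{Z_{1J},0\}$. Since arm $1$ is heavy and $t<\tau(z)$, we have $g\le z$. With $n=\min\{N_1,N_J\}$, \eqref{eq:Z} gives
\[
\Delta_J\sqrt{n/2}\le y_J\le g+4f(n)+W_1+W_J .
\]
By Lemma~\ref{lem:invert}, if $C_0$ is large enough then $y_J\le G$, where $G=g+e_J$. By \eqref{eq:kkt}, this says that $1/w_1+1/w_J\le G^2(1/N_1+1/N_J)$. Multiplying by $N_Jw_J$ and rearranging,
\begin{equation}\label{eq:NJ}
N_J\le G^2w_J+\frac{N_J}{N_1}\,r_J\,(G^2w_1-N_1).
\end{equation}
Since $N_J/N_1\le\sqrt2$, it follows that $N_J\le3G^2w_J$. If $g\le e_J$, then $N_J\le12e_J^2w_J$ and we are done.

Assume now that $g>e_J$. Then $N_J\le12g^2w_J$ and $g>8\overline W$. Let $d=(g^2w_1-N_1)_+$ be the shortfall of the best arm. By \eqref{eq:NJ},
\begin{equation}\label{eq:NJ2}
N_J\le g^2w_J+3(G^2-g^2)w_J+\frac{N_J}{N_1}\,r_J\,d .
\end{equation}
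Since $G^2-g^2\le2ze_J+e_J^2$, only the last term remains to be bounded. We may assume $d>0$, that is, $N_1<g^2w_1$.

Because $J$ is the challenger, every $l\ne1$ has $Z_{1l}\ge g$. So $y_l\ge g_l$, where $g_l=g-W_1-W_l$. If $g_l>0$, then by \eqref{eq:kkt} and $w_l\le w_1$,
\[
\frac1{N_l}\le\frac{\Delta_l^2}{g_l^2}-\frac1{g^2w_1}
=\frac1{w_lg_l^2}+\frac1{w_1}\Bigl(\frac1{g_l^2}-\frac1{g^2}\Bigr)
\le\frac1{w_l}\Bigl(\frac2{g_l^2}-\frac1{g^2}\Bigr)
\le\frac{g^2}{w_lg_l^4}.
\]
Bernoulli's inequality then gives $N_l\ge w_l\bigl(g^2-4g(W_1+W_l)\bigr)$. This last bound is trivially true if $g_l\le0$. By the Cauchy--Schwarz inequality and $r_lw_l=r_l^2w_1$,
\[
\rho\ge\sum_{l\ne1}r_lN_l\ge w_1\bigl(g^2-4g\overline W\bigr)\ge\frac{g^2w_1}2 .
\]
This has two consequences. First, $d\le4g\overline Ww_1+D_t$ by Lemma~\ref{lem:balance}. Second, $N_1\ge\rho/\sqrt2\ge g^2w_1/3$, so that $N_J/N_1\le36r_J$. The last term of \eqref{eq:NJ2} is therefore at most
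\[
36r_J^2\bigl(4g\overline Ww_1+D_t\bigr)\le18ze_Jw_J+36r_J^2D_t . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
On every path, for every $z\ge0$ and every finite $t$ with $K\le t\le\tau(z)$,
\[
\sum_{i\in[K]}(N_{t,i}-z^2w_i)_+\le C\Bigl(K+D_t+\sum_{j\ne1}(ze_j+e_j^2)w_j\Bigr).
\]
\end{lemma}

\begin{proof}
After its first sample, an arm $j\ne1$ is sampled only as the challenger in a regular round, or in a round with a wrong leader. Apply Lemma~\ref{lem:over} to the last regular round before $t$ that sampled $j$, if there is one. This gives
\[
(N_{t,j}-z^2w_j)_+\le1+C(ze_j+e_j^2)w_j+Cr_j^2D_t+F_{t,j},
\]
where $F_{t,j}$ counts the rounds before $t$ with a wrong leader that sampled $j$. Now sum over $j\ne1$, using $\sum_jr_j^2=1$ and $\sum_jF_{t,j}\le D_t$. For the best arm, Lemma~\ref{lem:balance}, the triangle inequality and \eqref{eq:kkt} give
\[
N_{t,1}\le\rho_t+D_t\le z^2w_1+\sum_{j\ne1}(N_{t,j}-z^2w_j)_++D_t . \qedhere
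\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Write $z=z_\delta$ and $\Lambda=\Lambda(z)$, and let $\sigma=\min\{\tau(z),T\}$ for some $T\ge K$. We have $\sum_iw_i=T^*/2$ and $\sum_{j\ne1}w_j\E[e_j^2]\le C\Lambda$. By the Cauchy--Schwarz inequality, $\sum_{j\ne1}w_j\E[e_j]\le C\sqrt{H\Lambda}$.

Apply Lemma~\ref{lem:path} at time $\sigma$, take expectations, and use Lemmas~\ref{lem:false} and~\ref{lem:balance}. For an absolute constant $C_1\ge1$ and every $x\ge0$,
\[
\E[\sigma]\le\frac{z^2T^*}2+C_1\Bigl(z\sqrt{H\Lambda}+\Lambda+x^2H+\sqrt{\E[\sigma]}+e^{-x}\E[\sigma]\Bigr).
\]
Choose $x=\log(C_1(2+z))$. Then $x^2\le C(1+z)$. Since $H\le\Lambda$, we obtain
\begin{equation}\label{eq:self}
\E[\sigma]\le\frac{z^2T^*}2+C\bigl(z\sqrt{H\Lambda}+\Lambda\bigr)+C\sqrt{\E[\sigma]}+\frac{\E[\sigma]}{2+z}.
\end{equation}
Because $\E[\sigma]<\infty$, $T^*\le8H$ and $\Lambda\ge1$, this implies $\E[\sigma]\le C(z^2H+\Lambda)$. Substituting back shows that the last two terms of \eqref{eq:self} are at most $C(z\sqrt{H\Lambda}+\Lambda)$. Letting $T\to\infty$ proves the stated bound. In particular $\tau_\delta$ is almost surely finite, so Corollary~\ref{cor:valid} gives $\delta$-correctness. \qed

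\section{Proofs of Corollaries~\ref{cor:uniform} and~\ref{cor:other}}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We have $\ell_j(z)\le\ell_j(0)+\log(1+z)$, so $\Lambda(z)\le\Lambda(0)+H\log(1+z)$. By Young's inequality and $H\le\Lambda(0)$, the remainder in Theorem~\ref{thm:main} is at most $\varepsilon z_\delta^2H+C_\varepsilon\Lambda(0)$. The bound follows from $H\le T^*/2$ and $z_\delta^2/2\le\log(1/\delta)$. On $\Theta(a,A)$, the ratio $\Lambda(0)/T^*$ is bounded by a constant that depends only on $a$ and $A$. This gives uniform efficiency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
If $\tau_\delta\le T$ and $W^*\le z_\delta$, then $\widehat I_T=1$ by Corollary~\ref{cor:valid}. Hence $\Prob(\widehat I_T\ne1)\le\delta+\E[\tau_\delta]/T$. The first claim follows by taking $\delta=\Lambda(0)/T$ and applying Corollary~\ref{cor:uniform} with $\varepsilon=1$.

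For the second claim, let $\zeta_t=\sqrt{2t/T^*}+2\max_jW_j+W^*$. By the definition of $T^*$, we have $\min_{j\ne1}y_j\le\sqrt{2t/T^*}$ at all times up to $t$. Together with \eqref{eq:Z} and Corollary~\ref{cor:valid}, this shows that $\tau(\zeta_t)>t$. Apply Lemma~\ref{lem:path} with $z=\zeta_t$. Almost surely its right side is $o(t)$, and $\zeta_t^2w_i=tp_i^*+o(t)$. So $\limsup_tp_{t,i}\le p_i^*$ for every $i$. Both vectors sum to one, and therefore $\bm p_t\to\bm p^*$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:ttts} and Proposition~\ref{prop:eb}}

\begin{proof}[Proof of Theorem~\ref{thm:ttts}]
Run the allocation rule up to time $T_K$, ignoring the stopping rule. Suppose the best arm is arm $1$; all estimates are the same for every position. Put $L=\log K$, $n_0=L/(5\Delta^2)$ and $n_1=\lceil3L/(2\Delta^2)\rceil$.

With probability $1-o(1)$, the variables in \eqref{eq:W} satisfy $W_1\le L^{1/4}$, and $W_j\le2$ for all but $K/10$ arms. Condition on reward sequences with this property. Call an arm $l\ne1$ \emph{wide} if $N_l\le n_0$ and $W_l\le2$. At each time $t\le T_K$, at least half of the arms have at most $n_0$ samples. So for large $K$, at least $K/3$ arms are wide.

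\emph{Step 1: the best arm receives at most $n_1$ samples.}
Consider a round with $N_1=n_1$. Let $\widetilde{\bm\theta}$ be a posterior draw, with law $\Pi$, and let $\alpha_i$ be the probability that its best arm is $i$. For a wide arm $l$, \eqref{eq:W} gives
\[
(3\Delta-\theta_{t,l})\sqrt{N_l}\le\sqrt{9L/5}+o(\sqrt L),
\qquad
(3\Delta-\theta_{t,1})\sqrt{n_1}\ge\sqrt{6L}-o(\sqrt L).
\]
Hence $\Pi(\widetilde\theta_l>3\Delta)\ge K^{-0.9-o(1)}$ and $\Pi(\widetilde\theta_1>3\Delta)\le K^{-3+o(1)}$. For $y\ge3\Delta$, the standardized value of $y$ is larger for arm $1$ than for arm $l$, and it grows faster. The normal hazard rate is increasing, so the ratio of the two tails decreases in $y$. Thus
\[
\Pi(\widetilde\theta_1>y)\le K^{-2.1+o(1)}\,\Pi(\widetilde\theta_l>y)\qquad\text{for all }y\ge3\Delta .
\]

Fix $j\ne1$ and a wide arm $l\ne j$. Let $\eta$ be the probability that all wide arms other than $j$ have draws at most $3\Delta$. Then $\eta\le\exp(-K^{0.1-o(1)})$. Splitting according to whether $\widetilde\theta_1>3\Delta$, and using independence,
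\[
\alpha_1\le K^{-2.1+o(1)}\,\Pi(\widetilde\theta_l>\widetilde\theta_j)+\eta\,\Pi(\widetilde\theta_j\le3\Delta).
\]
Both $\Pi(\widetilde\theta_l>\widetilde\theta_j)$ and $(1-\eta)\Pi(\widetilde\theta_j\le3\Delta)$ are at most $1-\alpha_j$. So $\alpha_1\le K^{-2}(1-\alpha_j)$ for large $K$. The probability that \name{TTTS} nominates arm $1$ in this round is
\[
\alpha_1+\sum_{j\ne1}\alpha_j\frac{\alpha_1}{1-\alpha_j}\le2K^{-2}.
\]
A union bound over rounds shows that $N_{T_K,1}\le n_1$ with probability $1-o(1)$.

\emph{Step 2: these samples do not reveal the best arm.}
Let $\Prob_0$ be the law when all means are zero. Up to time $T_K$, the likelihood ratio of $\Prob_1$ to $\Prob_0$ is $\exp(\Delta n\bar\theta_1(n)-n\Delta^2/2)$, where $n=N_{T_K,1}$. If $n\le n_1$ and $W_1\le L^{1/4}$, it is at most $\exp(3L/4+O(L^{3/4}))$, which is at most $K^{0.8}$ for large $K$. Therefore, uniformly in the position $i$,
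\[
\Prob_i(\tau\le T_K,\ \widehat I=i)\le K^{0.8}\,\Prob_0(\tau\le T_K,\ \widehat I=i)+o(1).
\]
The events on the right are disjoint for different $i$, so the average over $i$ is at most $K^{-0.2}+o(1)$. For a $\delta$-correct policy, some position must then have $\E[\tau]\ge(1-\delta-o(1))T_K$, whereas $T^*=O(K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
We adapt the boundary-crossing argument of \citet{LFH25}. Let $\mathcal E$ be the event that $\bar\theta_1(n)>\theta_1-\Delta/2$ for all $n$. Its probability $\pi_\Delta$ is that of a Gaussian random walk with drift $\Delta/2$ staying positive, so $\pi_\Delta>0$.

For $j\ne1$, let $L_j$ be the last $n$ with $\bar\theta_j(n)\ge\theta_j+\Delta/2$, or $0$ if there is none. On $\mathcal E$, arm $j$ can lead only while $N_j\le L_j$. In each such round, \name{IDS} samples it with probability at least $1/(1+L_j)$. Hence the expected number of rounds led by $j$ on $\mathcal E$ is at most
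\[
\E[L_j(1+L_j)]\le c_\Delta,\qquad\text{where}\qquad c_\Delta=\sum_{n\ge1}n(n+1)e^{-n\Delta^2/8}.
\]
Summing over $j$ gives $\sum_{t=K}^{T-1}\Prob(B_t=1)\ge(T-K)\pi_\Delta-c_\Delta K$.
\end{proof}

\end{document}
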